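# Minimax-Optimal Multi-Class Classification from Single-Class Data with Arbitrarily Small Confidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurate can a multi-class classifier be when it is trained on one class whose instances carry their class-posterior probabilities? Cao et al. (2021) proved a bound of order $n^{-1/2}/C_r$, assuming that the confidence of the observed class always exceeds $C_r>0$. We remove this assumption and determine the minimax estimation error up to universal constants. It is an explicit function of the distribution of that confidence, the approximation error, the model complexity, the sample size and the failure probability. First, a clipped empirical risk minimizer improves the earlier bound for every bounded Lipschitz loss. Second, for the zero-one loss and smooth convex losses, a leave-one-out method adapts to both the confidence distribution and the approximation error. Third, for the zero-one loss, a matching lower bound holds separately for every confidence distribution under which the observed class is not dominant. The results extend to noisy confidences and to data from a subset of the classes.

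## 1 Introduction

Weakly supervised learning replaces fully labeled data with supervision that is easier to collect. In *single-class confidence* (SC-Conf) classification, introduced by Cao et al. [1], all training instances come from one class $y_s$, and each is annotated with its vector of class-posterior probabilities. Weighting an instance by the reciprocal of $s(x)=p(y_s\mid x)$ makes the empirical risk unbiased.

The estimation error bound in [1] requires $s(x)>C_r>0$ almost surely. This fails even for Gaussian classes with a common covariance. When it holds, one rare instance with a small confidence can still make the bound vacuous.

This paper shows that the difficulty is determined by the whole distribution of $s$. Let $\pi=p(y_s)$, and let $q$ be the nondecreasing quantile function of $s(x)/\pi$ under the marginal distribution of $x$. We call $q$ the **confidence profile**. For $t>0$ and $a\in[0,1]$, define

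$$
b(t)=\max\Big\{b\in[0,1]:\int_0^b q\le t\Big\},\qquad
\Psi(t,a)=b(t)+\sqrt{t\int_{b(t)}^{a}\frac{d\alpha}{q(\alpha)}}. \tag{1}
$$

The last integral is zero if $a\le b(t)$. For model complexity $d$, approximation error $a$ and failure probability $\delta$, the minimax estimation error is of order

$$
\Psi\Big(\frac{d+\log(1/\delta)}{n},\,a\Big).
$$

More precisely, the paper contributes the following.

- For every bounded Lipschitz loss, empirical risk minimization (ERM) with clipped weights attains $\Psi(\cdot,1)$ under no assumption on the confidences (Theorem 1).
- For the zero-one loss and smooth convex losses, a method that knows neither $q$ nor $a$ attains $\Psi(\cdot,a)$ (Theorem 2).
- For the zero-one loss with at least three classes, this rate is optimal for each $a$ and each confidence distribution with $\Pr(s\le1/3)\ge1/4$ (Theorem 3). No logarithmic factor separates the bounds.

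## 2 Related Work

**Multi-Class Classification.** Let $P$ be the marginal distribution of $x\in\mathcal X$, and let $r(x)=(p(y\mid x))_{y\in[K]}$, a point of the simplex $\Delta_K$. A model $\mathcal G$ is a class of maps $g:\mathcal X\to\mathcal A\subset\mathbb R^K$, with coordinate classes $\mathcal G_y$. The loss $\ell(u,y)$ is scaled to lie in $[0,1]$ on $\mathcal A$, where it is $L$-Lipschitz in the Euclidean norm. The risk and the estimation error are

$$
R(f)=\mathbb E_P\,\ell(f(x),r(x)),\qquad \mathcal E(f)=R(f)-\inf_{g\in\mathcal G}R(g),
$$

where $\ell(u,r)=\sum_y r^y\ell(u,y)$. As usual, we take $\mathcal G$ to be pointwise separable and empirical minimizers to be measurable. Throughout, $0<\delta\le1/2$, the $\sigma_i$ are independent uniform signs, and $C$ denotes universal constants.

**Classification from Confidence Data.** Ishida et al. [2] treated the binary problem, and Cao et al. [1] the multi-class problem. Chiang and Sugiyama [3] later placed both in a common risk-rewriting framework. The data are $(x_i,r(x_i))_{i\le n}$, with $x_i$ drawn independently from $Q=(s/\pi)P$. With $\kappa=\pi/C_r$, Theorem 2 of [1] gives, with probability at least $1-\delta$,

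$$
\mathcal E(\hat g_{\rm SC})\le 4\sqrt2\,\kappa L\sum_y\mathfrak R_n(\mathcal G_y)+\kappa\sqrt{\frac{2\log(2/\delta)}n}, \tag{2}
$$

where $\mathfrak R_n(\mathcal G_y)=\mathbb E\sup_g\frac1n\sum_i\sigma_ig_y(x_i)$. We quote the form that their proof yields; their statement omits $1/C_r$ from the last term.

**Importance Weighting.** Learning bounds under moment conditions on the weights appear in [4]. Truncated weights are studied in [5] and, for kernel regression, in [6]. Choosing a truncation level from a separate half-sample follows [7]. Hanneke and Kpotufe [8] give rates under power-law relations between source and target distributions. Our bounds match for each individual profile and approximation error. When $s>0$, the special case $\Psi(t,1)$ is Holmstedt's expression [9] for the $(L^1,L^2)$ interpolation functional of the weight $\pi/s$.

**First-Order Bounds.** Mathiasen, Qian and Zhivotovskiy [10] obtained the optimal dependence on the best achievable risk in supervised binary classification. Multi-class versions [11] and versions for smooth losses [12] carry logarithmic factors. All three concern unweighted data. We borrow the half-sample comparison and the slowly varying normalization from [10], and suffix averaging from [10, 13]. Our additional ingredients are affine minorants of real-valued costs and a variance function that tracks the whole weight distribution.

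**Deterministic Annotations.** Confidences are functions of the instance, so lower bounds based on label noise [14] do not apply directly. We simulate noise by random deterministic annotations, an idea of Ben-David and Urner [15]; see also [16].

## 3 SC-Conf Classification with Arbitrarily Small Confidences

This section modifies the estimator of [1] and bounds its error. We assume only $\pi>0$, so $s$ may even vanish on a set of positive probability.

### 3.1 Clipped Risk Estimator

Split the sample into two halves of size $m=\lfloor n/2\rfloor$. Let $\hat s$ be the $k$-th smallest value of $s(x_i)$ in the first half. On the second half, define

$$
v(x)=\min\{1,\hat s/s(x)\},\qquad
\hat R_{\rm clip}(g)=\frac1m\sum_{i=1}^m v(x_i)\,\ell(g(x_i),r(x_i)). \tag{3}
$$

Let $\hat g$ minimize (3) over $\mathcal G$, with $k=\lceil6\log(4/\delta)\rceil$. Whenever $k>m$, our methods return an arbitrary member of $\mathcal G$.

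### 3.2 Estimation Error Bound

The $n^{-1/2}$ rate in [1] comes from models whose Rademacher complexity decays at that speed. We use the distribution-free form of this condition:

$$
\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^j\sigma_ig_y(x_i)\le\Gamma_y\sqrt j
\quad\text{for all } y,\ j\text{ and }x_1,\dots,x_j\in\mathcal X. \tag{4}
$$

Repeated points are allowed. Condition (4) holds for VC classes, and for norm-bounded linear models and neural networks on bounded inputs. Set

$$
d=\max\Big\{1,\Big(L\sum_y\Gamma_y\Big)^2\Big\},\qquad
t_\delta=\frac{\log(1/\delta)}n,\qquad t_n=\frac dn+t_\delta .
$$

**Theorem 1.** *For every distribution, with probability at least $1-\delta$,*

$$
\mathcal E(\hat g)\le C\,b\Big(L\sum_y\mathfrak R_n(\mathcal G_y)+t_\delta\Big)+C\,\Psi(t_\delta,1). \tag{5}
$$

*If (4) holds, then on the same event $\mathcal E(\hat g)\le C\,\Psi(t_n,1)$.*

The proof is in Appendix B. The quantity $b(t)$ is the largest test mass that can hide in training mass $t$, and it controls the bias of clipping. The square root in (1) controls the fluctuation of what remains.

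If $s>C_r$, then $q\ge1/\kappa$. In that case (5) is at most a constant times

$$
\kappa L\sum_y\mathfrak R_n(\mathcal G_y)+\sqrt{\kappa t_\delta}.
$$

Since $\kappa\ge1$, Theorem 1 contains (2) up to constants. Under (4), it improves $\kappa\sqrt{t_n}$ to $\sqrt{\kappa t_n}$.

## 4 Minimax-Optimal Method for SC-Conf Classification

A confidence vector also reveals the smallest possible loss at its instance. We now use this to obtain faster rates when the model approximates the Bayes predictor well, and then show that these rates are optimal.

### 4.1 Formulation and Estimation Error Bound

We consider two kinds of losses.

- **(Z) Zero-one loss.** Here $\mathcal A=\Delta_K$, $\ell(u,y)=1-u_y$ and $L=1$. The risk is the misclassification rate when the label is drawn from $f(x)$. Deterministic classifiers are the one-hot maps.
- **(S) Smooth convex losses.** Here $\mathcal A$ is compact and convex. Each $\ell(\cdot,y)$ is nonnegative and convex on $\mathbb R^K$ with an $H$-Lipschitz gradient, and $L=\sqrt{2H}$. After scaling, this includes softmax cross-entropy and the squared error.

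Define the regret

$$
e(u,r)=\ell(u,r)-\inf_{u'}\ell(u',r),
$$

with the infimum over $\Delta_K$ in (Z) and over $\mathbb R^K$ in (S). The **approximation error** is

$$
a=\inf_{g\in\mathcal G}\mathbb E_P\,e(g(x),r(x)).
$$

It is the gap between the best risk in $\mathcal G$ and the Bayes risk, so it can be zero however much the classes overlap.

The method has three steps.

1. Compute the weights $v$ in (3), now with $k=\lceil d+6\log(4/\delta)\rceil$.
2. For $m/2<j\le m$, train a predictor $f_j$ on the first $j-1$ weighted examples of the second half. Use the leave-one-out rule defined by the convex program in Appendix C.1.
3. Return the average $\hat f$ of these predictors.

**Theorem 2.** *Assume (4), and either (Z) or (S). For every distribution, with probability at least $1-\delta$,*

$$
\mathcal E(\hat f)\le C\,\Psi(t_n,a).
$$

The proof is in Appendix C. The method uses none of $q$, $\pi$ and $a$. Its output need not belong to $\mathcal G$, and in case (Z) it is a randomized classifier. We make no claim of computational efficiency.

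### 4.2 Matching Lower Bound

Fix two labels $y_+,y_-$ other than $y_s$. We call a model on a Euclidean domain **$D$-rich** if the domain contains $D+2$ disjoint open balls with the following property. For every assignment of labels from $\{y_s,y_+,y_-\}$ to the balls, some $g\in\mathcal G$ deterministically predicts the assigned label throughout each ball. Linear multi-class classifiers on $\mathbb R^{D+2}$ are an example.

**Theorem 3.** *Let $K\ge3$, let the loss be (Z), and let $\mathcal G$ be $D$-rich with $D\ge1$. Fix $n\ge1$, $\delta\le1/8$, $a\in[0,1]$, and any law $\mu$ on $[0,1]$ with positive mean and $\mu([0,1/3])\ge1/4$. For every learner, there is a distribution with $s(x)\sim\mu$ under $P$ and approximation error at most $a$ such that, with probability greater than $\delta$,*

$$
\mathcal E(\hat f)\ge\frac1{3000}\,\Psi\Big(\frac{D+\log(1/\delta)}n,a\Big).
$$

*The learner may be randomized, may predict outside $\mathcal G$, and may be given $P$ and the function $s$.*

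The proof is in Appendix D. There is a $D$-rich model with $3^{D+2}$ members that uses only three labels. Massart's finite-class bound gives it $d\le60D$. Theorems 2 and 3 therefore determine the minimax error over models of a given complexity, with constants independent of $K$, $\mu$ and $a$. Taking $a=1$ shows that the bound $\Psi(t_n,1)$ in Theorem 1 is also optimal.

**Remark 1.** By Markov's inequality, the condition on $\mu$ holds whenever $\pi\le1/4$. Some such condition is necessary: if $s\ge1/2$ everywhere, the constant prediction $y_s$ is Bayes-optimal.

### 4.3 Noisy Confidences

Suppose that the annotations preserve only the location $y^*(x)$ of the largest posterior probability. The noise-robust method of [1] handles this case with a density ratio estimated from unlabeled data. For a well-specified model, the optimal rate needs neither.

**Theorem 4.** *Assume (4) and (Z), and let $\mathcal G$ contain the Bayes classifier $y^*$. From $(x_i,y^*(x_i))_{i\le n}$ alone, one can construct $\hat f$ with $\mathcal E(\hat f)\le C\,b(t_n)$ with probability at least $1-\delta$.*

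The proof is in Appendix E. Since $\Psi(t,0)=b(t)$, Theorem 3 with $a=0$ shows that exact confidences and unlimited unlabeled data would not improve this minimax rate.

## 5 Sub-Conf Classification

In Sub-Conf classification [1], instances are drawn from $p(x\mid y\in\mathcal Y_s)$ for a set of classes $\mathcal Y_s$. Put $s=\sum_{y\in\mathcal Y_s}r^y$ and $\pi=\mathbb E_Ps$. The sampling law is again $(s/\pi)P$, so Theorems 1, 2 and 4 hold with the same proofs. Theorem 3 also holds, provided that $y_s\in\mathcal Y_s$ and $y_+,y_-\notin\mathcal Y_s$.

## 6 Examples

**Polynomial profiles.** Suppose $q(\alpha)\asymp\alpha^\nu$, and write $t=t_n\le1$. Evaluating (1) gives the following rates, with constants depending on the profile. Bound (2) applies only when $\nu=0$.

| Profile | Order of $\Psi(t,a)$ |
|---|---|
| $0\le\nu<1$ | $t^{1/(1+\nu)}+\sqrt{t\,a^{1-\nu}}$ |
| $\nu=1$ | $\sqrt{t\log(2+a^2/t)}$ |
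| $\nu>1$ | $t^{1/(1+\nu)}$ |

The optimal rate can thus be faster or slower than $n^{-1/2}$. For $\nu>1$, a small approximation error does not improve it.

**Gaussian classes.** Let $p(x\mid y)=\mathcal N(m_y,I)$, with distinct means and positive priors. No $C_r>0$ exists. However, convexity of the $\chi^2$ divergence gives

$$
\int_0^1\frac1q\le\chi:=\max_y\exp\big(\|m_y-m_{y_s}\|^2\big).
$$

By Cauchy–Schwarz, $b(t)^2\le t\int_0^{b(t)}1/q$. Hence $\Psi(t,1)\le\sqrt{2\chi t}$, and the $n^{-1/2}$ rate holds.

**Failure of unclipped ERM.** Let $y_s=1$, use the loss (Z), and let $\mathcal G$ consist of the constant predictions $2$ and $3$. Take two instances with

$$
r(x_0)=\big(\tfrac14,\tfrac34,0\big),\qquad r(x_1)=\big(\tfrac1{4n},0,1-\tfrac1{4n}\big),\qquad P(x_1)=2\delta\le\tfrac14 .
$$

Then $2\delta/n\le Q(x_1)\le1/n$, so $x_1$ is sampled with probability at least $1-\exp(-2\delta)>\delta$. On this event the ERM of [1] selects label $3$, because $4n-1>3(n-1)$. Its estimation error then exceeds $1/4$.

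In contrast, $q\ge1$ on $(2\delta,1)$ gives $\Psi(t_n,1)\le2\delta+t_n+\sqrt{t_n}$. At $\delta=1/n$, clipping reduces a constant error to $O(\sqrt{\log n/n})$. So Theorem 1 cannot be obtained by reanalyzing the original estimator.

## 7 Conclusion

We determined the minimax estimation error of SC-Conf classification for the zero-one loss in terms of the confidence profile and the approximation error. The upper bounds need no condition on the confidences. They extend to smooth convex losses and, with $a$ replaced by $1$, to all bounded Lipschitz losses. We have not proved matching lower bounds for $K=2$ or for individual smooth losses, and an efficient method with the guarantee of Theorem 2 remains to be found.

## Appendix A. Technical Lemmas

**Lemma 1.** *Let $t>0$ and $b=b(t)$.*

1. *We have $b\ge\min\{t,1\}$, and $q(\alpha)\ge t/b$ for $b<\alpha<1$.*
2. *For $\lambda\ge1$, $b(\lambda t)\le\lambda b$ and $\Psi(\lambda t,a)\le\lambda\Psi(t,a)$. For $t'\le t$, $\Psi(t',a)\le2\Psi(t,a)$.*
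3. *If $0\le h\le1$ and $\mathbb E_Qh\le t$, then $\mathbb E_Ph\le b$.*
4. *We have $t\int_0^a\min\{b/t,1/q\}\le\Psi(t,a)^2$.*

*Proof.* The function $F(\alpha)=\int_0^\alpha q$ is convex, with $F(0)=0$ and $F(1)=1$. Hence $F(\alpha)\le\alpha$ and $F(\alpha/\lambda)\le F(\alpha)/\lambda$. If $b<\alpha<1$, then $t=F(b)\le b\,q(\alpha)$. These facts give part 1 and the first two claims of part 2.

For $t'\le t$, part 1 gives $t'\int_{b(t')}^b1/q\le b^2$, which proves the last claim of part 2. Part 3 follows from the rearrangement inequality $\mathbb E_P[hs/\pi]\ge F(\mathbb E_Ph)$. For part 4, split the integral at $b$. ∎

If $k>m$, Theorems 1 and 2 follow from part 1 and $\mathcal E\le1$. From now on, let $k\le m$ and write

$$
t_0=k/m,\qquad\theta=\hat s/\pi,\qquad\omega=v/\theta=\min\{1/\theta,\pi/s\}.
$$

Since $\omega s/\pi=\min\{1,s/\hat s\}$, we have

$$
\mathbb E_Q[\omega h]\le\mathbb E_Ph\quad(h\ge0),\qquad
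\mathbb E_Ph\le\mathbb E_Q[\omega h]+P(s<\hat s)\quad(0\le h\le1). \tag{6}
$$

**Lemma 2.** *If $k\ge6\log(4/\delta)$, then with probability at least $1-\delta/2$,*

$$
P(s<\hat s)\le2b(t_0),\qquad 1/\theta\le2b(t_0)/t_0 .
$$

*Proof.* Generate the $s(x_i)$ from independent uniform variables $U_i$ through their quantile function under $Q$. Then

$$
Q(s<\hat s)\le U_{(k)}\le Q(s\le\hat s).
$$

By Chernoff's bounds, $t_0/2\le U_{(k)}\le2t_0$ except with probability at most $\exp(-k/6)+\exp(-k/4)\le\delta/2$. Parts 2 and 3 of Lemma 1 give the first claim.

For the second, $F(P(s\le\hat s))=Q(s\le\hat s)\ge t_0/2=F(b(t_0/2))$. As $F$ is strictly increasing where it is positive, $P(s\le\hat s)\ge b(t_0/2)$. Thus $q\le\theta$ on $(0,b(t_0/2))$, and $t_0/2\le\theta\,b(t_0)$. ∎

The next lemma uses Pisier's replication argument for type 2 (see [17]). We also use the contraction principle: $\mathbb E\sup_g\sum_i\sigma_iz_ig_y(x_i)$ depends only on the $|z_i|$ and is nondecreasing in each.

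**Lemma 3.** *Under (4), $\mathbb E\sup_g\sum_{i\le j}\sigma_iz_ig_y(x_i)\le\sqrt2\,\Gamma_y\|z\|_2$ for every $z\in\mathbb R^j$.*

*Proof.* Repeat $x_i$ exactly $\lceil Nz_i^2\rceil$ times, and let $S_i$ be the sum of the signs of its copies. The $S_i$ are independent and symmetric. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{N/2}\,|z_i|$. By contraction, Jensen's inequality and (4),

$$
\sqrt{N/2}\;\mathbb E\sup_g\sum_i\sigma_iz_ig_y(x_i)\le\mathbb E\sup_g\sum_iS_ig_y(x_i)\le\Gamma_y\sqrt{N\|z\|_2^2+j}.
$$

Divide by $\sqrt{N/2}$ and let $N\to\infty$. ∎

## Appendix B. Proof of Theorem 1

We use two published inequalities.

- **Concentration [18].** Let $Z$ be the supremum of the absolute deviations of $m$-sample means over functions bounded by $B$ with variance at most $\varsigma^2$. With probability at least $1-\exp(-z)$, we have $Z\le C(\mathbb EZ+\varsigma\sqrt{z/m}+Bz/m)$.
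- **Vector contraction [19].** If $\psi_i(g)-\psi_i(g')\le\|\phi_i(g)-\phi_i(g')\|_2$ for all $i,g,g'$, then $\mathbb E\sup_g\sum_i\sigma_i\psi_i(g)\le\sqrt2\,\mathbb E\sup_g\sum_{i,y}\sigma_{iy}\phi_i(g)_y$.

Condition on a first half for which Lemma 2 holds. Write $\ell_g(x)=\ell(g(x),r(x))$, let $\hat{\mathbb E}$ be the mean over the second half, and set

$$
Z=\sup_{g,g'\in\mathcal G}(\hat{\mathbb E}-\mathbb E_Q)\big[\omega(\ell_g-\ell_{g'})\big].
$$

By (6) and the definition of $\hat g$, we have $\mathcal E(\hat g)\le Z+2b(t_0)$.

The functions in $Z$ are bounded by $2b(t_0)/t_0$. By (6) and Lemma 1(4), their variances are at most

$$
\mathbb E_Q\omega^2\le\mathbb E_P\omega\le2\Psi(t_0,1)^2/t_0.
$$

Concentration therefore gives $Z\le C(\mathbb EZ+\Psi(t_0,1))$ with probability at least $1-\delta/2$. Also $\Psi(t_0,1)\le C\Psi(t_\delta,1)$ by Lemma 1(2).

It remains to bound $\mathbb EZ$. For any $\tau>0$, let $\omega'=\min\{\omega,b(\tau)/\tau\}$. By (6) and Lemma 1(1),

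$$
\mathbb E_Q(\omega-\omega')\le P\big(s/\pi<\tau/b(\tau)\big)\le b(\tau).
$$

Symmetrization and vector contraction give

$$
\mathbb EZ\le2b(\tau)+\frac{4\sqrt2L}m\sum_y\mathbb E\sup_g\sum_{i\le m}\sigma_i\omega'(x_i)g_y(x_i). \tag{7}
$$

For (5), take $\tau=L\sum_y\mathfrak R_n(\mathcal G_y)+t_\delta$. Since $j\mathfrak R_j$ is nondecreasing in $j$, we have $\mathfrak R_m\le3\mathfrak R_n$. The contraction principle then bounds the last term of (7) by $Cb(\tau)$.

Under (4), take $\tau=d/m$ instead. By Lemma 3, (6) and Lemma 1(4), the last term of (7) is at most

$$
8\sqrt{\tau\,\mathbb E_Q\omega'^2}\le8\sqrt{\tau\,\mathbb E_P\omega'}\le8\Psi(\tau,1).
$$

Lemma 1(2) completes the proof. ∎

## Appendix C. Proof of Theorem 2

We prove a weighted leave-one-out inequality, convert it into a high-probability bound, and apply that bound to the clipped weights. We repeatedly use

$$
X^2\le vX\le\beta X+v(v-\beta)_+\qquad(0\le X\le v,\ \beta\ge0). \tag{8}
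$$

### C.1 The Leave-One-Out Rule

Fix $x_1,\dots,x_j$ and a finite set $\mathcal Z\subset\Delta_K\times[0,1]$ of annotations. For $z=((r_i,v_i))_{i\le j}\in\mathcal Z^j$ and $S\ge0$, put

$$
c_i(u)=v_ie(u,r_i),\qquad
\rho(z)=\inf_{g\in\mathcal G}\sum_ic_i(g(x_i)),
$$

$$
V_z(S)=\min_{\beta\in[0,1]}\Big\{\beta S+\sum_iv_i(v_i-\beta)_+\Big\}.
$$

A *rule* is an array of predictions $u_i(z_{-i})\in\mathcal A$, where $z_{-i}$ omits the $i$-th annotation. In particular, the weight of the held-out point is hidden. The loss of a rule is $\Lambda(z)=\sum_ic_i(u_i(z_{-i}))$.

**Lemma 4.** *Some rule satisfies, for every $z\in\mathcal Z^j$,*

$$
\Lambda(z)\le\rho(z)+18\sqrt{d\big(V_z(\rho(z))+144d\big)}. \tag{9}
$$

*Proof.* Give $z$ an arbitrary prior. Let $u_i$ minimize $\mathbb E[c_i(u)\mid z_{-i}]$ over $\mathcal A$, and call the minimum $\mu_i$. On null events, choose $u_i$ arbitrarily. We bound the expected loss of this Bayes rule and then apply the minimax theorem.

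*Step 1: affine minorants.* We construct affine functions $\tilde c_i\le c_i$ on $\mathcal A$, with slopes $\gamma_i\in\mathbb R^K$, and numbers $p_{iy}\in[0,v_i]$. For all $u\in\mathcal A$ and all $y$, they will satisfy

$$
\mathbb E[\tilde c_i(u)\mid z_{-i}]\ge\mu_i,\qquad
\gamma_{iy}^2\le L^2v_ip_{iy},\qquad
\mathbb E[p_{iy}\mid z_{-i}]=\mu_i. \tag{10}
$$

In case (Z), $c_i(u)=\sum_yu_yc_{iy}$ with $c_{iy}=v_i(\max_{y'}r_i^{y'}-r_i^y)$. Let $\bar c_{iy}=\mathbb E[c_{iy}\mid z_{-i}]$, so that $\mu_i=\min_y\bar c_{iy}$. With the convention $0/0=0$, take

$$
\gamma_{iy}=p_{iy}=c_{iy}\,\mu_i/\bar c_{iy},\qquad \tilde c_i(u)=\sum_yu_yp_{iy}.
$$

Then $p_{iy}\le c_{iy}\le v_i$, and (10) follows.

In case (S), let $\tilde c_i$ be the tangent to $c_i$ at $u_i$, and take $p_{iy}=c_i(u_i)$. First-order optimality of $u_i$ gives the first property in (10). A nonnegative function $e$ with an $H$-Lipschitz gradient satisfies $\|\nabla e\|_2^2\le2He$, which gives the second. The third holds by definition.

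*Step 2: comparison with a half-sample minimizer, as in [10].* Let $T=\{i:\sigma_i=-1\}$ be independent of $z$. Choose $g_T\in\mathcal G$, as a function of $(T,z_T)$ only, to minimize $\sum_{i\in T}c_i(g(x_i))$ within $\varepsilon$.

For $i\notin T$, the prediction $g_T(x_i)$ does not depend on $z_i$. Hence (10) gives

$$
\tfrac12\mathbb E\Lambda\le\mathbb E\sum_{i\notin T}\tilde c_i(g_T(x_i))
=\mathbb E\sum_{i\in T}\tilde c_i(g_T(x_i))+\mathbb E\sum_i\sigma_i\tilde c_i(g_T(x_i)).
$$

The first term on the right is at most $\frac12\mathbb E\rho+\varepsilon$, because $\tilde c_i\le c_i$ and each index lies in $T$ with probability $1/2$.

For the second term, condition on $z$. The intercepts of the $\tilde c_i$ contribute zero in expectation. Put $S_y=\sum_ip_{iy}$. By (8) and (10), $\sum_i\gamma_{iy}^2\le L^2V_z(S_y)$. Apply Lemma 3 to each coordinate and let $\varepsilon\to0$:

$$
\mathbb E\Lambda\le\mathbb E\rho+2\sqrt2L\sum_y\Gamma_y\,\mathbb E\sqrt{V_z(S_y)}
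\le\mathbb E\rho+3\max_y\mathbb E\sqrt{dV_z(S_y)}. \tag{11}
$$

*Step 3: linearization.* Define the following functions of $z$:

$$
N=\rho+144d,\qquad U=V_z(\rho)+144d,\qquad\lambda=\sqrt{dU}/N .
$$

The function $V_z$ is concave, nondecreasing and $1$-Lipschitz, with $V_z(0)=0$. Hence $V_z(N)\le U\le N$ and $\lambda\le1/12$. Also $V_z(S)\le U\max\{1,S/N\}$, so

$$
\sqrt{dV_z(S)}\le\sqrt{dU}+\lambda S .
$$

Changing one annotation changes $N$ by at most $1$ and $U$ by at most $2$. Both are at least $144$, so $\lambda$ changes by a factor of at most $2$. Given $z_{-i}$, the nonnegative variables $p_{iy}$ and $c_i(u_i)$ have the same mean. Therefore $\mathbb E[\lambda p_{iy}]\le2\,\mathbb E[\lambda c_i(u_i)]$, and summing gives $\mathbb E[\lambda S_y]\le2\,\mathbb E[\lambda\Lambda]$. Substitution in (11) yields

$$
\mathbb E\big[(1-6\lambda)\Lambda-\rho-3\sqrt{dU}\big]\le0 .
$$

*Step 4: minimax.* The left side is linear in the prior. It is convex and continuous in the rule, since $\rho$, $U$ and $\lambda$ do not depend on the rule. Priors and rules both range over compact convex sets. By the minimax theorem, one rule satisfies $(1-6\lambda)\Lambda\le\rho+3\sqrt{dU}$ for every $z$.

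Finally, $(1-6\lambda)^{-1}\le1+12\lambda\le2$ and $\lambda\rho\le\sqrt{dU}$. These give (9). ∎

The rules satisfying (9) form a nonempty compact convex set. We select its unique element of least Euclidean norm. This selection is measurable, since it is a limit of penalized minimizers that are continuous in the right sides of (9). By uniqueness, it commutes with permutations of the indices.

Given $j-1$ annotated examples and a query $x$, set $x_j=x$ and predict $f_j(x)=u_j(z_{-j})$. This predictor is symmetric in its training examples, and its total leave-one-out loss on any $j$ examples satisfies (9).

To make $\mathcal Z$ finite, round $v$ down to a multiple of $1/m$. Also round $r$ to a fixed finite set so that $e(\cdot,r)$ changes by at most $1/m$ on $\mathcal A$. This is possible because these functions form a bounded subset of a finite-dimensional space.

### C.2 A High-Probability Bound for Weighted Data

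**Lemma 5.** *Let $(x_i,r_i,v_i)_{i\le m}$ be i.i.d. in $\mathcal X\times\Delta_K\times[0,1]$. Put*

$$
\mathcal L(f)=\mathbb E[v\,e(f(x),r)],\qquad\mathcal L^*=\inf_{g\in\mathcal G}\mathcal L(g),
$$

$$
\mathcal V=\min_{\beta\in[0,1]}\big\{\beta\mathcal L^*+\mathbb E[v(v-\beta)_+]\big\},\qquad
\tau=\frac{d+\log(8/\delta)}m .
$$

*Let $\hat f$ be the average of $f_j$ over $J=\{j:m/2<j\le m\}$. With probability at least $1-\delta/2$,*

$$
\mathcal L(\hat f)\le\mathcal L^*+C\sqrt{\tau(\mathcal V+\tau)} .
$$

*Proof.* Rounding changes $\mathcal L$ by at most $2/m\le2\tau$ and increases $\mathcal V$ by at most the same amount. We may therefore assume that the annotations lie in $\mathcal Z$.

Let $\beta$ attain $\mathcal V$, and put

$$
M=\mathbb E[v(v-\beta)_+],\qquad\varepsilon=\sqrt{\tau(\mathcal V+\tau)},\qquad\eta=\frac{\tau}{2\varepsilon}\le\frac12 .
$$

Then $\tau\le\varepsilon$ and $\eta(\beta\mathcal L^*+M)\le\varepsilon$. Consequently, multiplying a bound $\mathcal L^*+C\varepsilon$ by $1+C\eta\beta$ changes only its constant. We use this fact in each step below.

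Let $Y_i\in[0,1]$ be adapted to a filtration, and let $\mathbb E_i$ denote expectation given the past. Since $\exp(z)\le1+z+z^2$ for $|z|\le1$, Ville's inequality gives the following. For either sign and any fixed $\eta'\in(0,1]$, with probability at least $1-\delta/8$, every partial sum satisfies

$$
\pm\sum_i(Y_i-\mathbb E_iY_i)\le\eta'\sum_i\mathbb E_iY_i^2+\frac{\log(8/\delta)}{\eta'}. \tag{12}
$$

We apply (12) four times. The first application uses $\eta'=1$. The others use $\eta'=\eta$, for which the last term is at most $2m\varepsilon$.

*The weights.* Let $M_j=j^{-1}\sum_{i\le j}v_i(v_i-\beta)_+$. By (12), $M_j\le2M+2\tau$ for all $j\in J$. Hence $\eta M_j\le C\varepsilon$.

*The comparator.* Fix $g\in\mathcal G$ with $\mathcal L(g)\le\mathcal L^*+\varepsilon$. Let $\rho_j$ and $\Lambda_j$ be the quantities of Lemma 4 for the first $j$ examples. By (8) and (12), for all $j\in J$,

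$$
\rho_j/j\le(1+\eta\beta)\mathcal L(g)+\eta M+4\varepsilon\le\mathcal L^*+C\varepsilon .
$$

By (9) and the arithmetic–geometric mean inequality,

$$
\frac{\Lambda_j}j\le\frac{\rho_j}j+9\eta\Big(\beta\frac{\rho_j}j+M_j\Big)+\frac{9d}{j\eta}+\frac{216d}j\le\mathcal L^*+C\varepsilon .
$$

*The reverse martingale.* Let $X_j=v_je(f_j(x_j),r_j)$, and let $\bar X$ be its average over $J$. Let $\mathcal R_j$ be the $\sigma$-field of events invariant under permutations of the first $j$ examples. These fields increase as $j$ decreases, and $X_j$ is $\mathcal R_{j-1}$-measurable. Exchangeability and (8) give

$$
\mathbb E[X_j\mid\mathcal R_j]=\Lambda_j/j,\qquad
\mathbb E[X_j^2\mid\mathcal R_j]\le\beta\Lambda_j/j+M_j .
$$

Applying (12) in reverse order,

$$
\bar X\le\max_{j\in J}\big\{(1+\eta\beta)\Lambda_j/j+\eta M_j\big\}+4\varepsilon\le\mathcal L^*+C\varepsilon .
$$

*The forward martingale.* Given the first $j-1$ examples, $X_j$ has mean $\mathcal L(f_j)$ and second moment at most $\beta\mathcal L(f_j)+M$. The negative sign in (12) gives

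$$
(1-\eta\beta)\,\frac1{|J|}\sum_{j\in J}\mathcal L(f_j)\le\bar X+\eta M+4\varepsilon .
$$

The lemma follows from $(1-\eta\beta)^{-1}\le1+2\eta\beta$ and the convexity of $\mathcal L$. ∎

### C.3 Completion of the Proof

Condition on a first half for which Lemma 2 holds, and apply Lemma 5 to the second half. We have $\tau\le t_0$. By (6), $\mathcal L^*\le\theta a$.

Let $\bar\omega=\min\{1/\theta,1/q\}$, a nonincreasing function on $(0,1)$. For $\beta'\in[0,1/\theta]$, taking $\beta=\theta\beta'$ and using (6) gives

$$
\mathcal V/\theta^2\le\beta'a+\mathbb E_Q[\omega(\omega-\beta')_+]\le\beta'a+\int_0^1(\bar\omega-\beta')_+ .
$$

Choose $\beta'=\bar\omega(a)$, with $\beta'=1/\theta$ if $a=0$ and $\beta'=0$ if $a=1$. The right side then equals $\int_0^a\bar\omega$. By Lemma 2 and Lemma 1(4), this is at most $2\Psi(t_0,a)^2/t_0$.

Using (6) once more, with total probability at least $1-\delta$,

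$$
\mathbb E_P\,e(\hat f(x),r(x))\le\frac{\mathcal L(\hat f)}\theta+2b(t_0)
\le a+C\Big(\frac{\sqrt{t_0\mathcal V}}\theta+\frac{t_0}\theta\Big)+2b(t_0)
\le a+C\,\Psi(t_0,a).
$$

The left side equals $a+\mathcal E(\hat f)$. Since $t_0\le Ct_n$, Lemma 1(2) finishes the proof. ∎

## Appendix D. Proof of Theorem 3

Put $t=\min\{1,(D+\log(1/\delta))/n\}$. Capping $t$ at $1$ does not change $\Psi$. Write $b=b(t)$, $I=\int_b^a1/q$ (zero if $a\le b$), and $\Psi=b+\sqrt{tI}$.

*Step 1: the signal.* If $\sqrt{tI}\le b$, take $B_0=(0,b)$ and $\xi_0=1$. Otherwise, take $B_0=(b,a)$ and $\xi_0=\sqrt{t/I}\,/q$. In the second case, Lemma 1(1) gives $\xi_0\le b/\sqrt{tI}<1$. In both cases,

$$
\int_{B_0}q\xi_0^2\le t,\qquad\int_{B_0}\xi_0\ge\Psi/2,\qquad\int_{B_0}(1-\xi_0)\le a .
$$

Let $B=B_0/100$, $\xi(\alpha)=\xi_0(100\alpha)$ and $s(\alpha)=\pi q(\alpha)$. The condition on $\mu$ gives $s\le1/3$ on $B$. Since $q$ is nondecreasing,

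$$
\int_Bq\xi^2\le\frac t{100},\qquad A:=\int_B(1-s)\xi\ge\frac\Psi{300},\qquad\int_B(1-\xi)\le a. \tag{13}
$$

*Step 2: the distributions.* For a large integer $N$, let $(\alpha,j,l,z)$ be uniform under $P$ on $(0,1)\times[D]\times[N]\times[0,1)$. Embed this space in the balls by a Borel injection:

- Points with $\alpha\in B$ go to ball $j$.
- The other points go to ball $D+1$ if $s(\alpha)>1/2$, and to ball $D+2$ otherwise.

Fix $w\in\{\pm1\}^D$ and shifts $U_1,\dots,U_N\in[0,1)$. For $\alpha\in B$, put

$$
\zeta=\begin{cases}w_j&\text{if }(z+U_l)\bmod1<(1+\xi(\alpha))/2,\\-w_j&\text{otherwise.}\end{cases}
$$

For $\alpha\notin B$, put $\zeta=+1$. Define the confidences by $r^{y_s}=s(\alpha)$ and $r^{y_\zeta}=1-s(\alpha)$. Then $s\sim\mu$ under $P$, and neither $P$ nor $s$ depends on $(w,U)$.

Let $g_w\in\mathcal G$ predict $y_{w_j}$ on ball $j\le D$, $y_s$ on ball $D+1$, and $y_+$ on ball $D+2$. It is Bayes-optimal where $\alpha\notin B$. Its total regret is $\frac12\int_B(1-s)(1-\xi)\le a$, so every distribution in this family is admissible.

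*Step 3: reduction to estimating $w$.* For a classifier $f$, put $\phi=f_{y_+}-f_{y_-}$. On $B$ we have $s\le(1-s)/2$, so the conditional accuracy of $f$ satisfies

$$
sf_{y_s}+(1-s)f_{y_\zeta}\le(1-s)(1+\zeta\phi)/2 .
$$

Equality holds for $g_w$. Therefore

$$
\mathcal E(f)\ge W:=\mathbb E_P\big[\mathbf 1_B(1-s)\zeta(w_j-\phi)/2\big].
$$

Replacing $\zeta$ by $w_j\xi$ turns $W$ into $AY$, where

$$
Y=\frac1D\sum_j\frac{1-w_j\bar\phi_j}2\in[0,1],\qquad
\bar\phi_j=\frac1A\,\mathbb E_P\big[\mathbf 1_B(1-s)\xi\phi\mid j\big]\in[-1,1].
$$

The numbers $\bar\phi_j$ are determined by $f$.

Now draw the shifts independently and uniformly, and let $f$ be the learner's output. Condition on $w$, the sampled instances, the learner's randomness, and the shifts of the sampled values of $l$. The difference $W-AY$ is an average over $l$ of terms bounded by $2$. The terms with unsampled $l$ are independent and centered. Hence

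$$
\mathbb E|W-AY|\le2n/N+2/\sqrt N. \tag{14}
$$

The sampled values of $l$ are distinct except with probability at most $n^2/N$. When they are distinct, the observed signs on $B$ are conditionally independent with means $w_j\xi(\alpha)$. So the sample is within total variation distance $n^2/N$ of an *ideal experiment*, in which the signs are always drawn in that way.

*Step 4: testing in the ideal experiment.* Under $Q$, the variable $\alpha$ has density $q$ and $j$ is uniform. Suppose that $w$ and $w'$ differ in a fraction $\varphi$ of their coordinates. By (13), the Hellinger affinity of their sample laws is

$$
h=\Big(1-\varphi\int_Bq\big(1-\sqrt{1-\xi^2}\big)\Big)^n\ge(1-\varphi t/100)^n .
$$

By Le Cam's inequality, their overlap (one minus their total variation distance) is at least $1-\sqrt{1-h^2}\ge h^2/2$.

If $D\ge\log(1/\delta)$, draw $w$ uniformly from $\{\pm1\}^D$. Here $t\le2D/n$, so neighboring vectors have $h\ge0.98$ and overlap at least $0.8$. Pairing neighbors in each coordinate gives $\mathbb EY\ge0.4$. Since $Y\le1$,

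$$
\Pr(Y\ge1/5)\ge1/4>\delta .
$$

If $D<\log(1/\delta)$, draw $w$ uniformly from $\{\pm(1,\dots,1)\}$. Here $nt\le2\log(1/\delta)$, so $h^2\ge\exp(-4nt/100)\ge\delta^{0.08}$. For any $f$, the two possible values of $Y$ sum to $1$. Since $\delta\le1/8$,

$$
\Pr(Y\ge1/2)\ge h^2/4\ge\delta^{0.08}/4>\delta .
$$

In both cases, the margin over $\delta$ does not depend on the learner or on $N$. For large $N$, (14) and the total variation bound therefore give $\Pr(\mathcal E(f)\ge A/10)>\delta$ on average over $(w,U)$. Some fixed $(w,U)$ satisfies the same inequality, and $A/10\ge\Psi/3000$ by (13). ∎

## Appendix E. Proof of Theorem 4

Apply Lemma 5 to all $n$ examples, with $v=1$ and with $r$ replaced by the one-hot vector of $y^*(x)$. Then $\mathcal L^*=0$, and taking $\beta=1$ shows that $\mathcal V=0$. With probability at least $1-\delta$, the function $h(x)=1-\hat f_{y^*(x)}(x)$ therefore satisfies $\mathbb E_Qh\le Ct_n$.

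Under the true confidences, the regret of $\hat f$ at $x$ is at most $h(x)$. Parts 2 and 3 of Lemma 1 give

$$
\mathcal E(\hat f)\le\mathbb E_Ph\le b(Ct_n)\le C\,b(t_n).\qquad∎
$$
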